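# Three Herbrand models: the soundness and incompleteness of StartSet for definite programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning system Progol5 selects the head of a hypothesis with a routine called StartSet. Ray showed that the Most Specific Hypothesis is equivalent to a clause with an abduced head and a deduced body, and that StartSet is sound but incomplete for that head.

This paper gives a short proof of all three claims in their original setting of first-order definite clauses. Each claim is proved by writing down one set of ground atoms and checking that it is a model. No derivation is analysed, and the counter-example to completeness has a single background clause.

## 1 Introduction

Progol5 [MB00] can learn a predicate other than the one in which its examples are expressed. It finds candidate head atoms by running a logic program built from contra-positives of the background knowledge. The principal result of Ray's report [Ray02] is that this procedure is sound but incomplete for the head of the Most Specific Hypothesis. The result has three parts: an **equivalence** describing that hypothesis abductively ([Ray02] Thm3.3), **soundness** (Thm3.4) and **incompleteness** (Thm3.5).

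The original proofs use, in turn, a chain of equivalences, an induction on the SLD call stack, and two programs whose searches fail. The aim of this paper is to replace them by three uses of one elementary test. The central observation is that the atoms of Ray's Omega Ground Clause, once its head atoms are starred, form a model of the program that StartSet runs.

Section 2 gives the definitions and states the one theorem that is assumed, the soundness of SLD resolution. Section 3 proves the three parts and compares the proofs with earlier ones.

## 2 Background

This section defines the two clauses to be compared and the routine to be analysed, following [Ray02].

Throughout, the **background knowledge** $B$ is a set of definite clauses and the **example** $e$ is a definite clause. Function symbols and recursion are allowed. Negation-as-failure and in-built predicates lie outside the semantics. Variables in clauses and atoms are universally quantified.

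**Notation ($B'$ and $e'$).** Ground $e$ by giving each of its variables a different fresh (Skolem) constant. The head of the result is written $e'$, and $B'$ is $B$ together with the body atoms of the result as facts. GndAtms and GndLits are the ground atoms and literals of a fixed language, which contains the Skolem constants and has at least one constant.

### 2.1 Most Specific Hypothesis (MSH)

Progol searches for clauses that generalise the **Most Specific Hypothesis** of Muggleton [Mug95]. For $B'$ and $e'$ this is

$$Bot(B',e') \;=\; \bigvee\{\,l\in \text{GndLits} \mid B'\wedge\neg e'\models\neg l\,\}. \tag{1}$$

Such a disjunction $C$ may be infinite. The notation $h\models C$ means that every model of $h$ satisfies some literal of $C$.

### 2.2 Omega Ground Entailment ($\Omega_g E$)

Ray's alternative semantics is built from the **abducible** atoms and the **deducible** atoms:

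$$A=\{\alpha\in\text{GndAtms}\mid B'\wedge\alpha\models e'\},\qquad D=\{\delta\in\text{GndAtms}\mid B'\models\delta\}.$$

Note that $e'\in A$. The **Omega Ground Clause** is

$$\Omega_g(B,e)\;=\;\bigvee A\leftarrow\bigwedge D, \tag{2}$$

that is, the disjunction of the atoms in $A$ and the negations of the atoms in $D$. An earlier use of abduction to compute the head of the MSH is due to Yamamoto [Yam00].

### 2.3 StartSet

StartSet [MB00] adapts the contra-positives of Stickel's Prolog Technology Theorem Prover [Sti88]. Each predicate $q$ is given a new partner $q^*$ of the same arity. Starring an atom means starring its predicate, and $X^*=\{x^*\mid x\in X\}$ for a set of atoms $X$.

**Definition (Locked Program).** The definite program $\Pi$ consists of the fact $e'^*$, the clauses of $B'$, and the **contra-positives**

$$b_j^*\leftarrow b_0^*,\,b_1,\ldots,b_{j-1},\,b_{j+1},\ldots,b_m \tag{3}$$

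for every clause $b_0\leftarrow b_1,\ldots,b_m$ of $B'$ and every $1\le j\le m$.

Besides $B$ and $e$, StartSet receives a predicate $p$ and a set $M$ of **mode-declarations**, which determines the hypothesis language $\mathcal L_M$. A head-declaration $modeh(n,s)$ contains a positive integer $n$ and a ground atom $s$, in which placemarkers may stand for constants. It supplies a query atom $g$, obtained from $s$ by replacing the placemarkers with distinct variables. If $s$ has no placemarkers, then $g=s$ and the fact $s$ belongs to $\mathcal L_M$.

**Definition (StartSet).** For each query atom $g$ with predicate $p$, the query $?g^*$ is put to $\Pi$ under SLD resolution. $StartSet(M,B,e,p)$ is the set of atoms $g\theta$ for which $\theta$ is a computed answer.

The routine in [Ray02] Alg2.6 also omits contra-positives that the call-graph shows to be irrelevant, and its interpreter bounds the number of resolution steps. Such restrictions can only remove answers. The theorems below hold with or without them, and for every selection rule.

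### 2.4 Theoretical Foundations

The following standard result is the only one assumed.

**Fact (Soundness of SLD resolution, [Llo87] Thm7.1).** *If $\theta$ is a computed answer for an atomic query $?g$ from a definite program $P$, then $P\models g\theta$.*

A set $X$ of ground atoms is identified with the Herbrand interpretation in which exactly those atoms are true. Call $X$ **closed** under a definite program $P$ if, whenever it contains all the body atoms of a ground instance of a clause of $P$, it also contains the head. By the definition of truth, this just says that $X$ is a model of $P$. This view of logic programs is that of van Emden and Kowalski [EK76].

## 3 Three Herbrand Models

This section proves the three parts of Ray's result in their original order. The models used are:

- $D$, for the equivalence
- $D\cup A^*$, for soundness
- $\{e'^*\}$, for incompleteness

### 3.1 Motivation

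Soundness says that StartSet returns nothing outside $A$. Incompleteness says that, on some input, it does not return a particular member of $A$. Both are *upper* bounds on the output, so neither calls for a description of how a computation proceeds. Any model of $\Pi$ gives such a bound. Indeed, if $\alpha\in StartSet(M,B,e,p)$ then $\Pi\models\alpha^*$ by the Fact above, and so

$$\text{every set closed under }\Pi\text{ contains every ground instance of }\alpha^*. \tag{4}$$

One closed set is available at once: **$D$ is closed under $B'$**. For if $B'$ entails the body of a ground instance of one of its own clauses, then it entails the head.

### 3.2 Omega Ground Clause

**Theorem 3.1 (Equivalence).** *For definite $B$ and $e$, and any $h$,*

$$h\models\Omega_g(B,e)\iff h\models Bot(B',e').$$

*Proof.* By contraposition, the positive literals of $Bot(B',e')$ are the atoms of $A$. Its negative literals are the $\neg\delta$ with $B'\wedge\neg e'\models\delta$, and every $\delta\in D$ qualifies.

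If $e'\notin D$, then $D$ is a model of $B'\wedge\neg e'$. So no $\delta$ outside $D$ qualifies, and the two clauses are identical. If $e'\in D$, then both clauses contain $e'$ and $\neg e'$, so both are tautologies. ∎

**Remark.** The original statement requires $h$ to be free of Skolem constants. The equivalence does not need this restriction.

### 3.3 Relation to Progol5

**Theorem 3.2 (Soundness of StartSet).** *For definite $B$ and $e$,*

$$\alpha\in StartSet(M,B,e,p)\;\Longrightarrow\;B'\wedge\alpha\models e'.$$

*Moreover, every ground instance of such an $\alpha$ belongs to $A$.*

*Proof.* By (4) it suffices to show that $D\cup A^*$ is closed under $\Pi$. It contains $e'^*$, and it is closed under $B'$ because $D$ is. If it contains the body of a ground instance of (3), then $b_0\in A$ and $b_i\in D$ for all $i\ne 0,j$. Hence $B'\wedge b_j\models b_0$ by the parent clause, and $B'\wedge b_0\models e'$. So $b_j\in A$. ∎

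**Theorem 3.3 (Incompleteness of StartSet).** *There are $M$, definite $B$ and $e$, and a ground atom $\alpha\in\mathcal L_M$ with predicate $p$, such that*

$$B'\wedge\alpha\models e'\qquad\text{but}\qquad\alpha\notin StartSet(M,B,e,p).$$

*This happens even when $B$ is a single clause and $B'\not\models e'$.*

*Proof.* Take

$$B=\{\,q(X,Y)\leftarrow p(X),p(Y)\,\},\qquad e=q(a,a),\qquad \alpha=p(a),\qquad M=\{\,modeh(1,p(a))\,\}.$$

Then $B'=B$, $e'=e$, $\alpha\in\mathcal L_M$ and $B'\wedge\alpha\models e'$. Every clause of $\Pi$ other than the fact $e'^*$ has an unstarred $p$-atom in its body, so $\{e'^*\}$ is closed under $\Pi$. This set omits $\alpha^*$, so $\alpha\notin StartSet(M,B,e,p)$ by (4). It is also a model of $B'$ that omits $e'$, so $B'\not\models e'$. ∎

**Remark.** The condition $B'\not\models e'$ shows that the omitted atom is a real loss. When the example is already covered, every ground atom lies in $A$ and there is nothing to learn.

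**Example 3.4 (Propositional programs).** The counter-examples of [Ray02] are

$$B_1=\{w\leftarrow x,y.\;\; x\leftarrow z.\;\; y\leftarrow z.\},\quad e_1=w,\qquad\qquad B_2=\{x\leftarrow y,z.\;\; y\leftarrow z.\},\quad e_2=x,$$

each with $\alpha=z$. The same model settles both. Every clause of $\Pi$ other than the fact $e'^*$ has a body atom different from $e'^*$. So $\{e'^*\}$ is closed, and $z$ is not returned although $z\in A$.

**Remark (Integrity constraints).** Theorems 3.1 and 3.2 extend to a $B$ that also contains negative clauses $\bot\leftarrow b_1,\ldots,b_m$. For the first, $e'\notin D$ implies that $B'$ is consistent. Then $D$ contains no ground instance of the whole body of a negative clause, so it is still a model of $B'$. For the second, represent each negative clause in $\Pi$ by the rules (3) with $b_0^*$ deleted. If $D$ contains the body of a ground instance of such a rule, then $B'\wedge b_j$ is inconsistent, and again $b_j\in A$.

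### 3.4 Relation to Earlier Proofs

**Equivalence.** The division into positive and negative literals is Ray's, and the two proofs are of similar length. His uses the equivalence of $B'\wedge\neg e'\models\delta$ with $B'\models\delta$, justified in a remark by the redundancy of the negative clause. That step requires $B'\not\models e'$, as is seen from $B'=\{x\}$, $e'=x$, $\delta=z$. The covered case is set aside informally in [Ray02] §3.3, but is not excluded by the theorem. The proof above supplies the step and includes that case.

**Soundness.** This is the longest of the original proofs, and the main saving is here. Ray determines the shape of the call stack by induction, extracts a chain of contra-positives, recovers their parent clauses, discharges the side goals and composes the resulting implications. These five stages are replaced by a check on one clause. The original is displayed for leftmost selection and without substitutions, whereas (4) covers all selection rules and non-ground answers. No stronger tool has been brought in, since Ray also relies on the soundness of SLD resolution to discharge the side goals.

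There is also a short folklore argument, implicit in the design of contra-positives [Sti88, MB00]. One takes an arbitrary model of $B'\wedge\neg e'$, interprets each $q^*$ as the complement of $q$, verifies $\Pi$, and contraposes the conclusion. Against this argument the gain is modest. The proof above uses one model, made from the sets already named in (2), and needs neither negation nor contraposition. In effect it reads $\alpha^*$ as "$\alpha$ implies $e'$", a treatment of negation familiar from minimal logic and Friedman's translation [Fri78].

**Incompleteness.** It is classical that goal reduction with contra-positives is incomplete without an ancestor rule [LS76, Sti88]. The discovery that this affects StartSet, through atoms that are needed twice, is Ray's. The example in Theorem 3.3 uses his mechanism, in a form patterned on the textbook example showing that binary resolution needs factoring. It has one background clause in place of two or three, and a one-atom model takes the place of the search trees.

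Ray and his co-authors returned to the incompleteness in their work on Hybrid Abductive Inductive Learning [Ray03, RBR03, Ray05]. The full texts of those works were not consulted, so the comparisons above are with [Ray02] and the folklore argument only.

## 4 Conclusion

For definite programs, Ray's analysis of StartSet reduces to three closure checks. The deducible atoms form a model of the background knowledge, which gives the equivalence of the Omega Ground Clause and the MSH. Adding the starred abducible atoms gives a model of the locked program, which proves soundness. For one single-clause program the starred example alone is a model of the locked program, which proves incompleteness.
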